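\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Corol}{Corollary}

\begin{document}

\begin{center}
{\Large The best Lebesgue constant of Orthogonal Greedy Algorithm for $M$-coherent dictionaries and any number of steps.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For Orthogonal Greedy Algorithm and $M$-coherent dictionaries we find the best constant, uniform in $m$, in the inequality $\|f_n\|\le C\sigma_m(f)$, for every ratio $n/m\ge1$ and every value of $mM<1/2$. In particular, $2m$ steps give $C=1$ for $m\le 0.2126/M$ and $C=3$ for $m\le0.348/M$. For $1/2\le mM<1$, where no such constant exists, we prove a sharp substitute.
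\end{abstract}

\section{Introduction.}

We study how the error of Orthogonal Greedy Algorithm (Orthogonal Matching Pursuit) depends jointly on the number of steps and on the coherence of the dictionary.

Let $H$ be a real Hilbert space. A {\it dictionary} is a set $\D\subset H$ of unit vectors with dense linear span. For $M>0$ we call it {\it $M$-coherent} if
\[
|\ip{\phi}{\psi}|\le M\quad\mbox{for all distinct }\phi,\psi\in\D .
\]

{\sc Orthogonal Greedy Algorithm (OGA)} {\it Start from $f_0:=f$. At step $k\ge1$ take any $g_k\in\D$ that maximizes $|\ip{f_{k-1}}{g}|$ over $g\in\D$, and put}
\[
f_k:=f-\operatorname{Proj}_{\spn(g_1,\dots,g_k)}f .
\]

As usual, the maxima are assumed to be attained. A {\it Lebesgue type inequality} compares $\|f_n\|$ with
\[
\sigma_m(f):=\inf_{a_j\in\mathbb R,\ \psi_j\in\D}\Big\|f-\sum_{j=1}^m a_j\psi_j\Big\| .
\]
Such inequalities for OGA go back to A.C.~Gilbert, S.~Muthukrishnan and M.J.~Strauss \cite{GMS}. J.~Tropp \cite{Tr} gave their result the following form.

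\medskip
{\bf Theorem A.} {\it If $\D$ is $M$-coherent and $mM\le1/3$, then $\|f_m\|\le(1+6m)^{1/2}\sigma_m(f)$.}
\medskip

D.L.~Donoho, M.~Elad and V.N.~Temlyakov \cite{DET}, and then V.N.~Temlyakov and P.~Zheltov \cite{TZh}, obtained absolute constants, using more steps and shorter ranges of $m$. E.~Livshitz \cite{L} reached the right order in both respects.

\medskip
{\bf Theorem B.} {\it If $\D$ is $M$-coherent and $mM\le1/20$, then $\|f_{2m}\|\le3\sigma_m(f)$.}
\medskip

Later refinements lowered the factor to values between $2$ and $3$ and enlarged the range to $mM\le1/18$; see \cite{L2}, \cite{S} and the references there. T.~Zhang's theorem on restricted isometries \cite{Zh} and its developments \cite{LT}, \cite{CDD} also give $\|f_{Am}\|\le C\sigma_m(f)$ for $mM\le c$, with some absolute constants $A$, $C$, $c$.

We determine the exact relation between these three constants. Let $0<\theta<1/2$ and $\lambda\ge1$; these will be $mM$ and $n/m$. Put $K:=1/\theta$,
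\[
p(x):=\frac{K^3}{K-1}-\frac{K^3-x^3}{3},
\]
\begin{equation}\label{qF}
q(x):=1-\frac{(x-1)p(x)}{x^3},\qquad F(T,c):=\frac{T\,q(T+c)}{(1-c)(T+c)} .
\end{equation}
For $\lambda\le K-2$ define $\Lambda=\Lambda(\theta,\lambda)\ge1$ by
\begin{equation}\label{caseI}
\Lambda^{-2}:=\min\Big\{1,\ \inf_{0\le c<1}F(K-\lambda,c)\Big\}.
\end{equation}
For $\lambda>K-2$ there is at most one pair $x\in(1,2]$, $\varphi\in(0,\pi/2)$ with
\[
\cos^2\varphi=\frac{p(x)}{x^3},\qquad \lambda=K-x+x(2-x)\cot^2\varphi,
\]
\[
\Phi:=\varphi+(2-x)\cot\varphi<\frac\pi2
\]
(see Lemma~\ref{adm}). Put $\Lambda:=1/\sin\Phi$ if this pair exists, and $\Lambda:=1$ otherwise.

\begin{Theor}\label{T1}
If $\D$ is $M$-coherent, $mM<1/2$ and $n\ge m$, then for all $f\in H$
\[
\|f_n\|\le\Lambda(mM,n/m)\,\sigma_m(f).
\]
The constant is best possible. Namely, let $0<\theta<1/2$, let $\lambda\ge1$ be rational and let $C<\Lambda(\theta,\lambda)$. Then for all large $m$ with $\lambda m\in\mathbb N$ there are a $(\theta/m)$-coherent dictionary and an element $f$ such that $\|f_{\lambda m}\|>C\sigma_m(f)$ for every realization of OGA. For $\theta\ge1/2$ such examples exist for every $C$.
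\end{Theor}

Taking $n=2m$ we get the sharp form of Theorem B.

\begin{Corol}\label{C1}
Let $\theta_1=0.2126\ldots$ be the real root of $8\theta^3-20\theta^2+18\theta-3$. For an $M$-coherent dictionary and all $f\in H$
\begin{align*}
\|f_{2m}\|&\le\sigma_m(f), &&\mbox{if }\ mM\le\theta_1,\\
\|f_{2m}\|&\le\sqrt{3/2}\,\sigma_m(f), &&\mbox{if }\ mM\le1/4,\\
\|f_{2m}\|&\le3\sigma_m(f), &&\mbox{if }\ mM\le0.348 .
\end{align*}
Here $\theta_1$ cannot be increased, $\sqrt{3/2}$ cannot be decreased, and $0.348$ cannot be replaced by $0.349$.
\end{Corol}

\begin{Corol}\label{C2}
Fix $C\ge1$. As $\theta\uparrow1/2$, the least $\lambda$ with $\Lambda(\theta,\lambda)\le C$ is
\[
(1+o(1))\,\frac{3\arcsin^2(1/C)}{2(1-2\theta)^3}.
\]
\end{Corol}

The range of $m$ can be doubled if we allow a multiple of $\|f\|^2$ on the right, as in the guarantees of A.~Das and D.~Kempe \cite{DK}. Again we find all the best constants.

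\begin{Theor}\label{T2}
If $\D$ is $M$-coherent, $mM<1$, $n\ge m$ and $0<\eta<1$, then for all $f\in H$
\[
\|f_n\|^2\le\Lambda_\eta(mM,n/m)^2\Big((1-\eta)\sigma_m(f)^2+\eta\|f\|^2\Big),
\]
with $\Lambda_\eta$ defined in Section~3. For all values of the parameters this constant is best possible in the sense of Theorem~\ref{T1}.
\end{Theor}

The upper bounds hold for every $m$. Their sharpness is asymptotic: for an individual $m$ the best constant may be smaller.

We follow \cite{L} in dividing the steps into two types, according to whether the chosen element belongs to a given $m$-term approximant. We also use the standard estimate of a greedy step through the $\ell_1$-norm of the coefficients \cite{DT}, \cite{BCDD}. The main point of the proof is that every run of OGA can be embedded in a trajectory of a planar control system, and the worst trajectory can be found explicitly. Our examples build on the equiangular systems of \cite{CWX} and \cite{HSIG}. For Pure Greedy Algorithm, bad dictionaries have been designed through a continuous limit before; see \cite{KS} and the references there.

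\section{Preliminary lemmas.}

Put $\nu:=1/M$. In the upper bounds we may assume $f_n\ne0$. Then $g_1,\dots,g_n$ are linearly independent. For $0\le k\le n$ let $P_k$ be the orthogonal projection onto $\spn(g_1,\dots,g_k)^\perp$, and for $k\ge1$ let
\[
R_k:=\|P_{k-1}g_k\|,\qquad e_k:=P_{k-1}g_k/R_k,\qquad \alpha_k:=\ip{f}{e_k}.
\]
Then $f_k=f_{k-1}-\alpha_ke_k$, and the choice of $g_k$ gives
\begin{equation}\label{greedy}
|\ip{f_{k-1}}{g}|\le R_k|\alpha_k|\le|\alpha_k|,\qquad g\in\D .
\end{equation}
The next lemma and the first half of Lemma~\ref{coord} are variants of known estimates; compare \cite{Tr}, \cite{L}, \cite{HSIG}.

\begin{Lemm}\label{lower}
Let $0\le k<\nu+1$ and let $\psi_1,\dots,\psi_r$ be distinct elements of $\D\setminus\{g_1,\dots,g_k\}$. Then
\[
\Big\|P_k\sum_{j=1}^ra_j\psi_j\Big\|^2\ge(1+M)\Big(\frac1r-\frac1{\nu+1-k}\Big)\Big(\sum_{j=1}^r|a_j|\Big)^2 .
\]
\end{Lemm}
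\begin{proof}
Take any $c_1,\dots,c_k$ and put $A=\sum|a_j|$, $C=\sum|c_i|$. By coherence,
\begin{align*}
\Big\|\sum a_j\psi_j+\sum c_ig_i\Big\|^2&\ge(1+M)\Big(\sum a_j^2+\sum c_i^2\Big)-M(A+C)^2\\
&\ge(1+M)\Big(\frac{A^2}r+\frac{C^2}k-\frac{(A+C)^2}{\nu+1}\Big).
\end{align*}
The Cauchy inequality gives $\frac{(A+C)^2}{\nu+1}\le\frac{A^2}{\nu+1-k}+\frac{C^2}k$. For $k=0$ the terms with $C$ are absent.
\end{proof}

\begin{Lemm}\label{coord}
Let $k\ge1$, $\tau:=\nu+1-k>0$ and $\psi\in\D\setminus\{g_1,\dots,g_k\}$. Then
\[
|\ip{\psi}{e_k}|\le\frac1\tau,\qquad \big(R_k+|\ip{\psi}{e_k}|\big)^2\le(1+M)\Big(1+\frac1\tau\Big).
\]
\end{Lemm}
\begin{proof}
Write $\psi-P_k\psi=\sum_{i\le k}c_ig_i$. The inner product with the $g_i$ that has the largest $|c_i|$ gives $(1-(k-1)M)\max|c_i|\le M$, that is, $\max|c_i|\le1/\tau$. Since $\ip{\psi}{e_k}=c_kR_k$, the first inequality follows. For a suitable sign,
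\[
2+2M\ge\|g_k\pm\psi\|^2\ge\big(R_k+|\ip{\psi}{e_k}|\big)^2+\|P_k\psi\|^2 ,
\]
and $\|P_k\psi\|^2\ge(1+M)(1-1/\tau)$ by Lemma~\ref{lower}.
\end{proof}

\section{Notations.}

We prove both theorems together. Let $0<\theta<1$, $\lambda\ge1$ and $0\le\eta<1$, with $\eta>0$ if $\theta\ge1/2$. Put $K:=1/\theta$ and $t_*:=\max(K-2,0)$.

\medskip
{\bf The constants.} From now on
\[
p(x):=(1-\eta)\frac{K^3}{K-1}-\frac{K^3-x^3}{3},
\]
and $q$, $F$ are given by (\ref{qF}). Differentiating $x^3/(x-1)-p(x)$ we get, for $1<x\le K$,
\begin{equation}\label{I}
q(x)=\frac{x-1}{x^3}\,I(x),\qquad I(x):=\frac{\eta K^3}{K-1}+\int_x^K\Big(\frac{s(s-2)}{s-1}\Big)^2ds .
\end{equation}
For $\lambda\le K-2$ define $\Lambda_\eta(\theta,\lambda)$ by (\ref{caseI}). The infimum there is positive. Indeed, for $T=K-\lambda$ the quotient $I(T+c)/(1-c)$ is at least the mean of the integrand over $[T+c,T+1]$, and the integrand increases on $[2,\infty)$.

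For $1<x\le x_*:=\max(2,K/(K-1))$ put
\[
y:=\min(x,K),\qquad \eps:=1-x(1-1/y)\in[0,1).
\]
If $0<p(y)<xy^2$, define $\varphi\in(0,\pi/2)$, $\ell(x)$ and $\Phi(x)$ by
\[
\cos^2\varphi=\frac{p(y)}{xy^2},\qquad \ell(x):=K-y+x\eps\cot^2\varphi,\qquad \Phi(x):=\varphi+\eps\cot\varphi .
\]
If moreover $\Phi(x)<\pi/2$, we call $x$ {\it admissible}. For $\lambda>K-2$ put $\Lambda_\eta(\theta,\lambda):=1/\sin\Phi(x)$ if $\lambda=\ell(x)$ with an admissible $x$, and $\Lambda_\eta(\theta,\lambda):=1$ if there is no such $x$. For $K>2$ we have $y=x$ and $\eps=2-x$, so $\Lambda_0=\Lambda$.

\medskip
{\bf The extremal functions.} For an admissible $x$ put $t_1:=K-y\ge t_*$, $t_2:=\ell(x)$ and $\kappa:=x^{-1}\tan\varphi$. For $0\le t<t_1$ let
\begin{equation}\label{arc1}
b:=\frac1{K-t},\qquad B^*:=1-b,\qquad N^*:=\frac{(K-t)^2}{p(K-t)} .
\end{equation}
For $t_1\le t\le t_2$ let $\omega:=\varphi+\kappa(t-t_1)$ and
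\begin{equation}\label{arc2}
b:=\kappa\cot\omega,\qquad B^*:=b-\kappa^2(t_2-t),\qquad N^*:=\frac b{\cos^2\omega}.
\end{equation}
Put $Q^*:=1-B^*/N^*$. In (\ref{arc1}) this gives $Q^*(t)=q(K-t)$.

\medskip
{\bf The run of the algorithm.} Let $\theta=mM$ and $\lambda=n/m$. Fix distinct $\psi_1,\dots,\psi_m\in\D$. Let $h=\sum a_j\psi_j$ be the projection of $f$ onto their span, and
\[
S:=(1-\eta)\|f-h\|^2+\eta\|f\|^2=\|f-h\|^2+\eta\|h\|^2 .
\]
It suffices to prove $\|f_n\|^2\le\Lambda_\eta^2S$. Since $\Lambda_\eta\ge1$, we assume here and in Lemmas~\ref{right}--\ref{late} that
\begin{equation}\label{assume}
\|f_n\|^2>S .
\end{equation}
Then $P_kh\ne0$ for $k\le n$, because $\|f_k-P_kh\|^2\le S$. Put
\[
E_k:=\|f_k\|^2-S>0,\qquad U_k:=\frac{\ip{f_k}{h}^2}{\|P_kh\|^2},\qquad \Delta_k:=U_k-E_k .
\]
The number $S-\Delta_k=\|f_k\|^2-U_k$ is the squared distance from $f$ to $\spn(h,g_1,\dots,g_k)$. Hence $\Delta_k$ is nondecreasing and $\Delta_0=\eta\|h\|^2$. So $Q_k:=\Delta_k/U_k$ lies in $[0,1)$ and $Q_0=\eta$. Since $U_n\le\|f_n\|^2$,
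\begin{equation}\label{goal}
Q_n\|f_n\|^2\le S .
\end{equation}
Our task is to bound $Q_n$ from below. Let
\[
J_k:=\{j:\ \psi_j\notin\{g_1,\dots,g_k\}\},\qquad r_k:=\sharp J_k\ge1,
\]
\[
A_k:=\sum_{j\in J_k}|a_j|>0,\qquad B_k:=\frac{m\|P_kh\|^2}{A_k^2}.
\]

Step $k$ is {\it right} if $g_k\in\{\psi_1,\dots,\psi_m\}$, and {\it wrong} otherwise. We identify it with the time segment $[(k-1)/m,k/m]$ and call the points $k/m$ {\it nodes}. For $t\in[0,\lambda]$ let $c=c(t)<1$ be the length of the part of $[0,t]$ covered by right steps, and
\[
T:=K-t,\qquad \rho:=1-c,\qquad X:=T+c .
\]
Thus $\rho(k/m)=r_k/m$ and $T-\rho=X-1$. The function $X$ is constant on right steps, and $\rho$ is constant on wrong steps.

\medskip
{\bf Trajectories.} Let $B>0$ and $0\le Q<1$ be right-continuous, piecewise $C^1$ functions on a segment, and let $N:=B/(1-Q)$. We call $(B,Q)$ a {\it trajectory} if neither $B$ nor $Q$ jumps down, and at all but finitely many points one of the following holds:
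\begin{itemize}
\item[(a)] $B'=-\beta^2$ and $N'=\xi^2-2\xi\beta$ for some $\beta\ge0$, $\xi\ge N$;
\item[(b)] $B'=0$ and $Q'=BQ$.
\end{itemize}
In case (a)
\begin{equation}\label{Qprime}
Q'=\frac{1-Q}B\Big(Q\beta^2+(1-Q)(\xi-\beta)^2\Big).
\end{equation}
Hence $Q$ is nondecreasing along every trajectory.

\section{Main lemmas.}

\begin{Lemm}\label{adm}
If $K>2$ and $p(2)\le0$, no $x$ is admissible. Otherwise the admissible points form an interval $(x_0,x_*]$ on which $\ell$ and $\Phi$ are continuous and strictly decreasing. Moreover $\ell(x_*)=t_*$, $\Phi(x_0+)=\pi/2$ and $\lambda_0:=\ell(x_0+)<\infty$.
\end{Lemm}
\begin{proof}
Both $p(y)$ and $xy^2-p(y)$ are nondecreasing in $x$. This gives the first claim. At $x=x_*$ we have $\eps=0$ and $p(y)/(xy^2)=1-q(y)$, where $q(y)=q(2)>0$ for $K>2$ and $q(y)=\eta>0$ for $K\le2$. So in the remaining case $x_*$ is admissible, $\ell(x_*)=t_*$, and $\varphi$ is defined on an interval ending at $x_*$.

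Put $z=\cot^2\varphi$. Differentiation gives
\begin{align*}
xz'&=(1+z)(1-2z), & \ell'&=-(x-1)-xz-2\eps z^2 && (x<K),\\
xz'&=-z(1+z), & \ell'&=-(1-\eps)z-\eps z^2 && (x>K),
\end{align*}
and in both cases $\Phi'=\ell'\tan\varphi/(2x)<0$. So the admissible set is an interval $(x_0,x_*]$.

On it $\eps\cot\varphi<\pi/2$, and $\eps(x_0+)>0$. Hence $\varphi(x_0+)>0$ and $\lambda_0<\infty$. Suppose that $\Phi(x_0+)<\pi/2$. Then $x_0>1$, since $\eps(1+)=1$ and $\varphi+\cot\varphi\ge\pi/2$. Also $\varphi(x_0+)<\pi/2$. Thus $x_0$ is admissible, a contradiction.
\end{proof}

\begin{Lemm}\label{extr}
For an admissible $x$ the functions $b,B^*,N^*$ are positive and Lipschitz on $[0,t_2]$, and
\begin{equation}\label{ode}
\begin{gathered}
(B^*)'=-b^2,\qquad (N^*)'=N^*(N^*-2b),\qquad b+B^*\le1,\\
B^*(0)=1-\theta,\qquad N^*(0)=(1-\theta)/(1-\eta).
\end{gathered}
\end{equation}
Moreover $B^*\le b\le N^*$ on $[t_*,t_2]$, $b'=-bN^*$ on $(t_1,t_2)$, and
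\[
B^*(t_2)=b(t_2),\qquad Q^*(t_2)=\sin^2\Phi(x).
\]
\end{Lemm}
\begin{proof}
We have $\kappa(t_2-t_1)=\eps\cot\varphi$, so $\omega(t_2)=\Phi(x)<\pi/2$. This gives the values at $t_2$. At $t_1$ formulas (\ref{arc2}) give $b=1/x$, $B^*=1-1/y$ and $N^*=y^2/p(y)$. If $t_1>0$, then $x=y$ and these values agree with (\ref{arc1}). If $t_1=0$, then $y=K$. In both cases we get the stated initial values.

For (\ref{arc1}) the differential equations follow from $p'(x)=x^2$. For (\ref{arc2}) they follow from $N^*=b+\kappa^2/b$ and $b'=-b^2-\kappa^2=-bN^*$. The function $B^*$ decreases to $b(t_2)>0$, so it is positive. The sum $b+B^*$ equals $1$ before $t_1$, is at most $1$ at $t_1$, and decreases afterwards.

The inequalities $B^*\le b\le N^*$ are evident in (\ref{arc2}). For $t_*\le t<t_1$ they say that $T\le2$ and $p(T)\le T^3$. The latter holds since $T\ge x$ and $T^3-p(T)$ increases.
\end{proof}

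\begin{Lemm}\label{right}
If step $k$ is right and $r_{k-1}\le\nu+1-k$, then
\[
\frac{Q_kr_k}{\nu-k}\ge\frac{Q_{k-1}r_{k-1}}{\nu-k+1}.
\]
\end{Lemm}
\begin{proof}
Put $r=r_{k-1}=r_k+1\ge2$ and $\tau=\nu+1-k$. For $j\in J_k$ inequality (\ref{greedy}) gives $|\ip{f_k}{\psi_j}|\le|\alpha_k|(R_k+|\ip{\psi_j}{e_k}|)$. By Lemmas~\ref{lower} and~\ref{coord},
\[
U_k\le\alpha_k^2\Big(1+\frac1\tau\Big)\Big(\frac1{r-1}-\frac1\tau\Big)^{-1}=\alpha_k^2\,\frac{(\tau+1)(r-1)}{\tau-r+1}.
\]
We have $\ip{f_{k-1}}{h}=\alpha_k\ip{h}{e_k}+\ip{f_k}{h}$ and $\|P_{k-1}h\|^2=\ip{h}{e_k}^2+\|P_kh\|^2$. So by the Cauchy inequality
\[
U_{k-1}\le\alpha_k^2+U_k\le\alpha_k^2\,\frac{\tau r}{\tau-r+1}.
\]
Since $\Delta_k\ge\Delta_{k-1}$,
\[
Q_k=\frac{\Delta_k}{\Delta_k+E_k}\ge\frac{\Delta_{k-1}}{\Delta_{k-1}+E_k}=\frac{\Delta_{k-1}}{U_{k-1}-\alpha_k^2}\ge Q_{k-1}\,\frac r{r-1}\cdot\frac\tau{\tau+1}.
\]
It remains to use $\tau/(\tau+1)\ge(\tau-1)/\tau$.
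\end{proof}

\begin{Lemm}\label{embed}
There is a trajectory on $[0,\lambda]$ with $B(k/m)=B_k$ and $Q(k/m)=Q_k$ which has the following properties for $t<K$:
\begin{itemize}
\item[(i)] $B\ge1-1/T$;
\item[(ii)] $B\ge1/\rho-1/T$ at the nodes and on wrong steps;
\item[(iii)] inside wrong steps {\rm(a)} holds with $\beta\le1/T$.
\end{itemize}
\end{Lemm}
\begin{proof}
Consider step $k$. Put $A=A_{k-1}$, $\alpha=|\alpha_k|$, $\gamma=|\ip{h}{e_k}|$, and use the variable $s=mt-k+1\in[0,1]$. Let
\[
E(s)=E_{k-1}-s\alpha^2,\quad W(s)=\|P_{k-1}h\|^2-s\gamma^2,\quad Z(s)=|\ip{f_{k-1}}{h}|-s\alpha\gamma .
\]
The functions $E$ and $W$ are positive. Define
\[
B=\frac{mW}{A^2},\qquad N=\frac{mZ^2}{A^2E},\qquad \beta=\frac{m\gamma}A,\qquad \xi=\frac{m\alpha Z}{AE}.
\]
Differentiation in $t$ gives both equations in (a). Hence $(N-B)'=(\xi-\beta)^2\ge0$. At $s=0$ we have $B=B_{k-1}$ and $N=B_{k-1}/(1-Q_{k-1})$. So $N\ge B>0$ throughout, and $Z$ stays positive. By (\ref{greedy}), $Z\le Z(0)\le A\alpha$, which means that $\xi\ge N$.

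Put $Q=1-B/N=1-EW/Z^2$. Since $0<Z(1)\le|\ip{f_k}{h}|$ and $A_k\le A$, at $s=1$ we have $Q\le Q_k$ and $B\le B_k$. If $B=B_k$ there, as happens for every wrong step, we keep these functions for $0\le s<1$.

Otherwise let $s_0<1$ be the first point where $B$ equals $\bar B:=\min(B_{k-1},B_k)$. On $[s_0,1)$ replace the functions by
\[
\bar B\quad\mbox{and}\quad Q(s_0)\exp\big(\bar B(s-s_0)/m\big),
\]
which satisfy (b). We check that $Q$ does not jump down at $s=1$. For the original functions put $U=Z^2/W$ and $\Delta=U-E$, so that $Q=\Delta/(\Delta+E)$. Then $d\Delta/ds=(\alpha-\gamma Z/W)^2\ge0$ and $\alpha^2\ge Z(s_0)^2/A^2=U(s_0)\bar B/m$. Therefore
\[
Q_k\ge\frac{\Delta(s_0)}{\Delta(s_0)+E(1)}=\frac{Q(s_0)}{1-(1-s_0)\alpha^2/U(s_0)}\ge Q(s_0)\exp\big(\bar B(1-s_0)/m\big).
\]

We have obtained a trajectory with $B\ge\min(B_{k-1},B_k)$ on step $k$. Let $t<K$ belong to this step. For $i=k-1,k$ we have $\nu+1-i\ge mT>0$. So Lemma~\ref{lower} and $B_i>0$ give $B_i\ge m/r_i-1/T$. This proves (i) and (ii). Finally, $\ip{\psi_j}{e_k}=0$ for $j\notin J_{k-1}$. Hence for a wrong step Lemma~\ref{coord} gives $\gamma\le A/(mT)$, which is (iii).
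\end{proof}

For $K>2$ let $t_0$ be the first time at which $X=2$. If there is no such time, let $t_0:=\lambda$. The point $t_0$ is not interior to a right step. The next lemma says that up to this time it is worst to make all wrong steps first.

\begin{Lemm}\label{early}
Let $K>2$. The trajectory of Lemma~\ref{embed} satisfies $Q\ge F(T,c)$ at $t=t_0$.
\end{Lemm}
\begin{proof}
Regard
\[
F=F(T,c)=\frac T\rho\cdot\frac{(X-1)I(X)}{X^4}\ge0
\]
as a function of $t$. At $t=0$ we have $Q=F=\eta$. On $[0,t_0]$ we have $X\ge2$ and $\rho/T=(1-c)/(X-c)\le1/X\le1/2$.

On a right step $F\rho/T$ is constant. So Lemma~\ref{right} carries the inequality $Q\ge F$ from its left end to its right end.

Inside a wrong step, for $t<t_0$, put $D=1/\rho-1/T$. Then $\beta\le1/T\le D\le B\le N\le\xi$. Replacing $\xi$ by $N$ in (\ref{Qprime}) we get
\[
Q'\ge QB+(1-Q)\frac{(B-\beta)^2}B\ge QD+(1-Q)G=G+(D-G)Q,
\]
where
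\[
G:=\frac{(D-1/T)^2}D=\frac T\rho\cdot\frac{(1-2\rho/T)^2}{X-1},\qquad D-G=\frac3T-\frac1{X-1}.
\]
On the other hand $T'=X'=-1$, so by (\ref{I})
\[
F'=\frac T\rho\cdot\frac{(1-2/X)^2}{X-1}+\Big(\frac4X-\frac1T-\frac1{X-1}\Big)F\le G+(D-G)F .
\]
Here we used $\rho/T\le1/X\le1/2$ and $X\ge T$. Thus $(Q-F)'\ge(D-G)(Q-F)$. Since $Q$ does not jump down, the inequality $Q\ge F$ is preserved.
\end{proof}

\begin{Lemm}\label{restart}
Let $\lambda>K-2$. There is a trajectory on $[t_*,\lambda]$ such that
\[
Q(t_*)\ge q(K-t_*),\qquad Q(\lambda)=Q_n,\qquad B\ge1-1/T\ \mbox{ for }t<K .
\]
\end{Lemm}
\begin{proof}
For $K\le2$ take the trajectory of Lemma~\ref{embed}. Let $K>2$, and let $T,X,\rho$ denote the values at $t_0$. We have $t_0\ge t_*$ and $X\ge2$. Put $u=T-1$ and $v=X-2$. Then $\rho=u-v$ and $0\le v<u\le1$. We claim that
\begin{equation}\label{ratio}
\frac{I(2+v)}{I(2)}\cdot\frac u{u-v}\ge\frac{(1+v/2)^4}{1+v}.
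\end{equation}
This is trivial for $v=0$. If $v>0$, then $t_0=\lambda\ge1$, so $2+u\le K$. With $\iota(s)=s^2(2+s)^2/(1+s)^2$ we therefore have
\[
I(2)\ge\int_0^u\iota(s)\,ds,\qquad I(2)-I(2+v)=\int_0^v\iota(s)\,ds .
\]
The logarithmic derivative of $s^{-5/3}\iota(s)$ is $\frac{(1-s)(2-s)}{3s(1+s)(2+s)}$, which is nonnegative on $(0,1]$. Hence $\int_0^v\iota\le z^{8/3}\int_0^u\iota$, where $z=v/u\ge v$. So the left side of (\ref{ratio}) is at least
\[
\frac{1-z^{8/3}}{1-z}=1+z+z^2\,\frac{1-z^{2/3}}{1-z}\ge1+v+\frac23v^2 .
\]
The right side equals $1+v+\frac{v^2}2+\frac{v^4}{16(1+v)}$. This proves (\ref{ratio}).

Lemma~\ref{early} and (\ref{ratio}) give
\[
Q(t_0)\ge\frac T{2(T-1)}\,q(2)\ge q(2)e^{(2-T)/2}=q(2)e^{(t_0-t_*)/2},
\]
because $\ln\frac T{2(T-1)}=\int_T^2\frac{ds}{s(s-1)}\ge\frac{2-T}2$. By Lemma~\ref{embed}(ii), $B(t_0)\ge\frac1{T-1}-\frac1T\ge\frac12$. So on $[t_*,t_0)$ we may replace the trajectory of Lemma~\ref{embed} by $B=1/2$, $Q=q(2)e^{(t-t_*)/2}$. This piece satisfies (b), and $1/2\ge1-1/(K-t)$ on it.
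\end{proof}

The next lemma handles long runs. It uses no coherence estimate after time $t_1$, so $n$ may be much larger than $1/M$.

\begin{Lemm}\label{late}
Let $\lambda>K-2$, and let $x$ be admissible with $\ell(x)\le\lambda$. Then $Q_n\ge\sin^2\Phi(x)$.
\end{Lemm}
\begin{proof}
Take the trajectory of Lemma~\ref{restart}, and for $t_*\le t\le t_2$ put
\[
L:=\int_B^N\frac{du}{\max(u,b)}=\int_1^{1/(1-Q)}\frac{du}{\max(u,b/B)} .
\]
A star will mark the same quantities formed from $B^*$ and $N^*$. The last integral is nondecreasing in $B$ and in $Q$. Hence $L$ does not jump down, and $L(t_*)\ge L^*(t_*)$.

Put $\wh B=\max(B,b)$ and $\wh N=\max(N,b)$. Then $L=L_1+L_2$, where
\[
L_1=\frac{\min(N,b)-\min(B,b)}b,\qquad L_2=\ln\frac{\wh N}{\wh B}.
\]
Also $L=\Psi(N/b)-\Psi(B/b)$, where $\Psi'(u)=1/\max(u,1)$ is continuous. So outside a finite set
\[
L'=\frac{N'}{\wh N}-\frac{B'}{\wh B}-\frac{b'}bL_1 .
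\]

We claim that $N'/\wh N-B'/\wh B\ge\wh N-\wh B$. In case (a), minimizing over $\beta$, we get
\[
\frac{\xi^2-2\xi\beta}{\wh N}+\frac{\beta^2}{\wh B}\ge\frac{\xi^2}{\wh N^2}\,(\wh N-\wh B).
\]
In case (b) the left side of the claim equals $N(N-B)/\wh N$. If $N\ge b$, then $\wh N=N$ and the claim follows in both cases. If $N<b$, its right side is zero and it follows again. Consequently
\begin{equation}\label{Lprime}
L'\ge b\,(e^{L_2}-1)-\frac{b'}bL_1 .
\end{equation}
By Lemma~\ref{extr}, the starred functions satisfy (\ref{Lprime}) with equality, and $be^{L_2^*}=N^*$. Subtracting and using the convexity of the exponential, we obtain
\[
(L-L^*)'\ge N^*(L-L^*)+\Big(N^*+\frac{b'}b\Big)(L_1^*-L_1).
\]
On $(t_1,t_2)$ the last term vanishes by Lemma~\ref{extr}. On $(t_*,t_1)$ it is nonnegative: there $b'>0$ and $\min(B,b)\ge B^*$, so $L_1\le1-B^*/b=L_1^*$.

Hence $L\ge L^*$ on $[t_*,t_2]$. At $t_2$ this gives
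\[
-\ln(1-Q)\ge L\ge L^*=-\ln\cos^2\Phi(x).
\]
Since $Q$ is nondecreasing, $Q_n\ge Q(t_2)\ge\sin^2\Phi(x)$.
\end{proof}

The last lemma realizes solutions of (\ref{ode}) by dictionaries. In it all $\theta\in(0,1)$ and $\eta\in[0,1)$ are allowed.

\begin{Lemm}\label{example}
Let $\lambda\ge1$ be rational, $0\le c<1$ and $w:=\lambda-c$. Let $b,B^*,N^*$ be positive Lipschitz functions on $[0,w]$ satisfying (\ref{ode}). Then for large $m$ with $n=\lambda m\in\mathbb N$ there are a $(\theta/m)$-coherent dictionary and an element $f$ such that $\|f_n\|$ is positive, is the same for all realizations of OGA, and
\[
\limsup_{m\to\infty}\frac{(1-\eta)\sigma_m(f)^2+\eta\|f\|^2}{\|f_n\|^2}\le\Big(1-\frac{B^*(w)}{N^*(w)}\Big)\Big(1+\frac{cB^*(w)}{1-c}\Big).
\]
\end{Lemm}
\begin{proof}
{\it The dictionary.} Put $M=\theta/m$, $s=\lfloor mw\rfloor$, $\chi=b/(1-B^*)\in(0,1]$ and $\chi_k=\chi((k-1)/m)$. Define
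\[
V_0=M,\qquad \gamma_k=\chi_kV_{k-1},\qquad V_k=V_{k-1}+\gamma_k^2,\qquad 1\le k\le s .
\]
The numbers $mV_k$ form the Euler scheme with step $1/m$ for the problem $V'=\chi^2V^2$, $V(0)=\theta$, whose solution is $1-B^*$. Hence, uniformly in $k\le s$,
\[
mV_k=1-B^*(k/m)+o(1),\qquad m\gamma_k=b(k/m)+o(1).
\]
In particular $V_k\le1/m$ for large $m$. Put $\gamma_{s+1}=((1+M)/m-V_s)^{1/2}$. Then $m\gamma_{s+1}^2\to B^*(w)$.

Take orthonormal vectors $e_1,\dots,e_{s+1}$. In their orthogonal complement take the vertices $z_1,\dots,z_m$ of a regular simplex with $\ip{z_i}{z_j}=(1+M)(\delta_{ij}-1/m)$, so that $\sum z_j=0$. For $1\le j\le m$ and $1\le k\le s$ set
\[
u=\sum_{i=1}^{s+1}\gamma_ie_i,\qquad \psi_j=u+z_j,\qquad g_k=R_ke_k-\chi_k\sum_{i<k}\gamma_ie_i,
\]
where $R_k=(1-\chi_k^2(V_{k-1}-M))^{1/2}\in[1-1/m,1]$. Let $\D$ consist of all $\psi_j$ and $g_k$, and let $H$ be its span. It contains $u=\frac1m\sum\psi_j$ and all $e_k$.

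Since $\|u\|^2=(1+M)/m-M$, all elements of $\D$ are unit vectors and $\ip{\psi_i}{\psi_j}=-M$ for $i\ne j$. If $m^{-2}\le M$, then
\[
\ip{g_k}{\psi_j}=\ip{g_k}{u}=\chi_k\big(M-(1-R_k)V_{k-1}\big)\in[0,M].
\]
For $i<k$ we have $\ip{g_k}{g_i}=-\chi_k\ip{g_i}{u}$. So $\D$ is $M$-coherent.

{\it The element.} Put $d_0=1$ and
\[
\alpha_k=(1+1/m)\,d_{k-1}/R_k,\qquad d_k=d_{k-1}-\alpha_k\gamma_k,\qquad 1\le k\le s .
\]
For large $m$ the numbers $d_k$ are positive and strictly decreasing. Uniformly in $k$ we have $d_k=d(k/m)+o(1)$, where $d(t)=\exp(-\int_0^tb)$. Let $\alpha_{s+1}=d_s/\gamma_{s+1}$ and $f=\sum_{k=1}^{s+1}\alpha_ke_k$.

Suppose that $k\le s$ and OGA has chosen $g_1,\dots,g_{k-1}$. Then $f_{k-1}=\sum_{i\ge k}\alpha_ie_i$, and
\[
\ip{f_{k-1}}{\psi_j}=d_{k-1},\qquad \ip{f_{k-1}}{g_i}=\Big(1+\frac1m\Big)d_{i-1}-\chi_i(d_{k-1}-d_{i-1}),\quad i\ge k .
\]
So $g_k$ is the only maximizer. By induction $f_s=\alpha_{s+1}e_{s+1}$.

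By (\ref{ode}) we have $(d^2/N^*)'=-d^2$. Therefore
\[
\frac{\|f_s\|^2}m\to\frac{d(w)^2}{B^*(w)},\qquad \frac{\|f\|^2-\|f_s\|^2}m\to\int_0^wd(t)^2\,dt=\frac{1-\eta}{1-\theta}-\frac{d(w)^2}{N^*(w)} .
\]
Since $\ip{f}{u}=1$, we have $\sigma_m(f)^2\le\|f\|^2-\|u\|^{-2}$, and $m\|u\|^2\to1-\theta$. It follows that
\begin{equation}\label{ats}
\limsup_{m\to\infty}\frac{(1-\eta)\sigma_m(f)^2+\eta\|f\|^2}{\|f_s\|^2}\le1-\frac{B^*(w)}{N^*(w)} .
\end{equation}

If $c=0$, then $s=n$ and we are done. Otherwise $l=n-s$ steps remain, where $l/m\to c$ and $1\le l<m$. In these steps OGA can only choose elements $\psi_j$, and $P_s\psi_j=\gamma_{s+1}e_{s+1}+z_j$. For any $l$ indices $j$ and coefficients $c_j$ with sum $a$,
\[
\Big\|\gamma_{s+1}e_{s+1}-\sum c_jP_s\psi_j\Big\|^2=(1-a)^2\gamma_{s+1}^2+(1+M)\Big(\sum c_j^2-\frac{a^2}m\Big).
\]
The minimum over the $c_j$ is $\gamma_{s+1}^2\zeta/(\gamma_{s+1}^2+\zeta)$, where $\zeta=(1+M)(1/l-1/m)>0$. Hence
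\[
\frac{\|f_s\|^2}{\|f_n\|^2}=1+\frac{\gamma_{s+1}^2}\zeta\to1+\frac{cB^*(w)}{1-c}.
\]
Together with (\ref{ats}) this proves the lemma.
\end{proof}

\section{Proof of Theorems \ref{T1} and \ref{T2}.}

{\it Upper bounds.} Assume (\ref{assume}). If $\lambda\le K-2$, then $t_0=\lambda$, and Lemma~\ref{early} gives $Q_n\ge\Lambda_\eta^{-2}$.

Let $\lambda>K-2$. If $K>2$, then Lemma~\ref{restart} gives $q(2)\le Q_n<1$, so $p(2)>0$. Thus for every $K$ Lemma~\ref{adm} provides an interval $(x_0,x_*]$ of admissible points. If $\lambda\ge\lambda_0$, then Lemma~\ref{late} with $x\downarrow x_0$ gives $Q_n\ge1$, which is impossible. So $t_*<\lambda<\lambda_0$, and $\lambda=\ell(x)$ for an admissible $x$. Now Lemma~\ref{late} gives $Q_n\ge\Lambda_\eta^{-2}$.

In both cases (\ref{goal}) yields $\|f_n\|^2\le\Lambda_\eta^2S$. This is also true when (\ref{assume}) fails. It remains to take the infimum over $\psi_1,\dots,\psi_m$.

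\medskip
{\it Sharpness.} No constant below $1$ is possible: take an orthonormal basis of a space of large dimension, and let $f$ be the sum of its elements. So let $\Lambda_\eta>1$.

If $\lambda\le K-2$, put $T=K-\lambda$ and take any $c$ with $F(T,c)<1$. For $X=T+c$ we have $q(X)\le F(T,c)<1$, so $p(X)>0$. Hence formulas (\ref{arc1}) give a positive solution of (\ref{ode}) on $[0,w]$, where $w=\lambda-c=K-X$. The bound in Lemma~\ref{example} equals
\[
q(X)\Big(1+\frac{c(1-1/X)}{1-c}\Big)=F(T,c),
\]
and this can be made arbitrarily close to $\Lambda_\eta^{-2}$.

If $\lambda>K-2$, then $\lambda=\ell(x)$ for an admissible $x$. Apply Lemma~\ref{example} with $c=0$ to the functions of Lemma~\ref{extr}. The bound equals $\sin^2\Phi(x)=\Lambda_\eta^{-2}$.

Finally, for $\theta=1/2$ and $\eta=0$ the functions $b=B^*=N^*=1/(t+2)$ satisfy (\ref{ode}) on $[0,\lambda]$. Lemma~\ref{example} with $c=0$ gives $\sigma_m(f)/\|f_n\|\to0$. The same dictionaries serve for every $\theta>1/2$. $\square$

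\section{Proof of Corollaries \ref{C1} and \ref{C2}.}

In this section $\eta=0$, and
\[
p(x)=\frac{x^3}3+\frac{4\theta-1}{3\theta^3(1-\theta)} .
\]

{\it Corollary \ref{C1}.} If $mM\le\theta$, then $\D$ is $(\theta/m)$-coherent. So it suffices to evaluate $\Lambda(\theta,2)$.

Let $\theta\le1/4$ and $T=K-2$, so that (\ref{caseI}) applies. If $p(T)>0$, then $F(T,0)<1$ and $\Lambda>1$. If $p(T)\le0$, then $p(X)\le cX^2$ for $X=T+c$, and
\[
F(T,c)\ge\frac{T\big(X(1-c)+c\big)}{(1-c)X^2}=1+\frac{c^2(X-1)}{(1-c)X^2}\ge1 .
\]
Thus $\Lambda(\theta,2)=1$ exactly when $p(K-2)\le0$, that is, when $8\theta^3-20\theta^2+18\theta-3\le0$. This polynomial is increasing, so the condition is $\theta\le\theta_1$.

For $\theta=1/4$ we have $F(2,c)=\frac23\cdot\frac{2-c}{2-c-c^2}$. Hence $\Lambda(1/4,2)^2=3/2$.

For the last assertion take $x=1.973$. Direct evaluation gives
\[
\begin{array}{c|ccc}
\theta&\cos^2\varphi&\ell(x)&\Phi(x)\\ \hline
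0.348&0.95248\ldots&1.968\ldots&0.3406\ldots\\
0.349&0.95439\ldots&2.007\ldots&0.3387\ldots
\end{array}
\]
Since $\arcsin(1/3)=0.3398\ldots$, Lemma~\ref{adm} yields $\Lambda(0.348,2)<3<\Lambda(0.349,2)$. $\square$

\medskip
{\it Corollary \ref{C2}.} Put $a=\arcsin(1/C)$ and let $\theta\uparrow1/2$. By (\ref{I}),
\[
q(2)\sim\frac{(K-2)^3}6\sim\frac43(1-2\theta)^3 .
\]
So $\Phi(2)=\arcsin\sqrt{q(2)}\to0$. By Lemma~\ref{adm}, the least $\lambda$ is $\max(1,\ell(x))$, where $\Phi(x)=a$; for $C=1$ we take the limit values at $x_0$. We have
\[
\sin^2\varphi=q(2)-\Big(\frac23-q(2)\Big)\Big(\frac8{x^3}-1\Big).
\]
Hence $\varphi\to0$, $\eps=2-x\to0$ and $\sin^2\varphi=q(2)-(1+o(1))\eps$. Since $\eps\cot\varphi\to a$, we get $\varphi=O(\eps)$, and then $\eps\sim q(2)$. Therefore
\[
\ell(x)\sim\frac{2a^2}{\eps}\sim\frac{3a^2}{2(1-2\theta)^3}.\qquad\square
\]

\end{document}
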